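# Distance Sensitivity Oracles for Any Fixed Number of Failures in $O(mn^{1+\varepsilon})$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-failure distance sensitivity oracle ($f$-DSO) for a graph $G$ receives vertices $s,t$ and a set $F$ of at most $f$ edges, and reports the distance from $s$ to $t$ in $G-F$. For one failure, such an oracle can be built in $\tilde O(mn)$ time [BK09], and with the same work on a PRAM [MR25]. We know of no published oracle with sublinear query time that achieves this preprocessing bound for two or more failures.

We show that any fixed number of failures can be handled in almost the same time. For every fixed $f$ and $\varepsilon>0$, and every directed graph with polynomially bounded non-negative integer weights, we construct an exact $f$-DSO in $O(mn^{1+\varepsilon})$ time. It has size $O(n^{2+\varepsilon})$ and worst-case query time $O(n^{\varepsilon})$. The construction is sequential and deterministic. For the same graphs we obtain $O(mn^{1+\varepsilon})$-time algorithms for the $k$ simple shortest paths from one source to all vertices ($k$ fixed), and for the weights of the three simple shortest paths between all pairs.

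## 1 Introduction

When several links of a network are down together, we would like to find the new distance between two nodes without searching the network again. An $f$-DSO does this for any set of at most $f$ failed edges. A table of all answers can have $n^{f+2}$ entries, so the oracle should be much smaller than this table and much faster to build.

One failure is well understood. Bernstein and Karger [BK09] build an oracle of size $\tilde O(n^2)$ with constant query time in $\tilde O(mn)$ time, the cost of running Dijkstra's algorithm from every vertex. Manoharan and Ramachandran [MR25] achieve this work bound on the PRAM. They do the same for several other problems in the $\tilde O(mn)$ class of [AR18], including second simple shortest paths for all pairs.

We ask whether this cost is special to a single failure. For two failures, the oracle of Duan and Pettie [DP09] is compact and fast, but is only known to be constructible in polynomial time. For three or more failures in weighted directed graphs, the published oracles have at least linear query time, unless their size has an exponent that grows with $f$.

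Our answer is that, for polynomially bounded integer weights, every fixed number of failures can be handled with $O(mn^{1+\varepsilon})$ preprocessing and $O(n^\varepsilon)$ query time. We then use the oracle to solve two more simple path problems in $O(mn^{1+\varepsilon})$ time.

### 1.1 Preliminaries

We work in the word RAM. The input $G=(V,E)$ is a directed graph with $n$ vertices and $m$ edges, without loops, parallel edges or isolated vertices. Its weights are integers in $[0,W]$, where $W=n^{O(1)}$.

We replace each weight $w$ by $nw+1$, so that all weights are positive. The original weight of a simple path is recovered by dividing by $n$ and rounding down.

The parameters $f,k,\varepsilon,\delta$ and $L$ are constants, and $n$ is large. The notation $\tilde O$ hides a factor $\log^c n$, where $c$ may depend on these constants.

**Definition 1 ($f$-DSO).** Preprocess $G$ so that, given $s,t\in V$ and $F\subseteq E$ with $|F|\le f$, we can compute the distance $d(s,t,F)$ from $s$ to $t$ in $G-F$.

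The edges of $F$ are *failed*. A path is *intact* if it has no failed edge. We write $P[x,y]$ for a subpath of $P$.

**Canonical paths.** Number the edges. We compare two walks with the same first vertex by weight, and break a tie by the number of the first edge in which they differ. For a subgraph $H$, the *canonical path* $\pi_H(x,y)$ is the least walk from $x$ to $y$ in $H$.

A canonical path is simple, and its subpaths are canonical. It remains canonical in every subgraph of $H$ that contains it. The canonical paths out of $x$ form a tree $T_H(x)$, and those into $x$ also form a tree. Dijkstra's algorithm computes $T_H(x)$ in $\tilde O(m)$ time, resolving ties by lowest common ancestor queries with jump pointers.

### 1.2 Roadmap

Section 2 states the main theorem. Section 3 describes the oracle and derives the theorem from three lemmas. Sections 4 and 5 prove these lemmas. Section 6 treats simple shortest paths.

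### 1.3 Prior Work

The single-failure oracle of [BK09] builds on that of Demetrescu, Thorup, Chowdhury and Ramachandran [DTCR08]. Oracles for many failures in directed graphs were given by Weimann and Yuster [WY13], by van den Brand and Saranurak [BS19], and, for unweighted graphs, by Karczmarz and Sankowski [KS23].

For undirected graphs, Duan and Ren [DR22] and Dey and Gupta [DG24] obtain fast queries for every fixed $f$, after $n^{\Omega(f)}$ preprocessing. They use the restoration lemma of Afek et al. [ABK+02]: a shortest path after $f$ edge failures consists of at most $f+1$ old shortest paths and $f$ edges. This lemma is false for directed graphs. Algorithms that tabulate replacement distances under several failures appear in [VWX22, HT26].

Yen's algorithm [Yen71] finds $k$ simple shortest paths for one pair in $\tilde O(mn)$ time. Agarwal and Ramachandran [AR16] handle all pairs in $\tilde O(mn)$ time for $k=2$, and in $\tilde O(mn^2)$ time for $k=3$.

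## 2 Summary of DSO Results

**Theorem 1.** Fix $f\ge1$ and $\varepsilon>0$. For a directed graph with polynomially bounded non-negative integer weights, an $f$-DSO of size $O(n^{2+\varepsilon})$ can be constructed deterministically in $O(mn^{1+\varepsilon})$ time. It answers every query in $O(n^\varepsilon)$ time, and can then report a shortest path in constant time per edge.

| Result | Failures | Preprocessing | Size | Query |
|---|---|---|---|---|
| [BK09] | $1$ | $\tilde O(mn)$ | $\tilde O(n^2)$ | $O(1)$ |
| [DP09] | $2$ | polynomial | $\tilde O(n^2)$ | $O(\log n)$ |
| [WY13], $0<\alpha<1$ | $f$ | $\tilde O(n^{4-\alpha})$ | $\tilde O(n^{3-\alpha})$ | $\tilde O(n^{2-2(1-\alpha)/f})$ |
| [BS19], fastest query | $f$ | $\tilde O(Wn^3)$ | $\tilde O(Wn^3)$ | $\tilde O(Wn)$ |
| [DG24], undirected only | $f$ | $n^{\Omega(f)}$ | $\tilde O(n^2)$ | $\tilde O(1)$ |
| **Theorem 1** | $f$ | $O(mn^{1+\varepsilon})$ | $O(n^{2+\varepsilon})$ | $O(n^\varepsilon)$ |

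*Table 1: Exact oracles for weighted graphs, for fixed $f$.*

Vertex failures reduce to edge failures by splitting each vertex. Undirected graphs reduce to directed graphs by doubling $f$.

For $m=O(n)$, the preprocessing bound is close to a known barrier. After splitting vertices, $n$ distance queries determine a minimum weight cycle. So $O(n^{2-\gamma})$ preprocessing with $O(n^{1-\gamma})$ query time, for any $\gamma>0$, would find such a cycle in truly subquadratic time. The presumed hardness of this problem underlies the class of [AR18].

The oracle traces the replacement path from $s$ to $t$ in a constant number of moves. It has three ingredients.

1. **Decomposition.** Every canonical path of $G-F$ consists of $O(1)$ edges and canonical paths of precomputed subgraphs. This takes the place of the restoration lemma.
2. **Exit edges.** Suppose that we know an intact part of a shortest path tree. A structure built in almost linear time gives a short list of candidates for the edge by which the replacement path leaves that part.
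3. **Regions.** We cannot prepare for every possible intact part, so we locate failures only up to a region of the tree. If the path enters the region of a failure, we restart at the top of that region. We choose the regions so that only $O(1)$ restarts occur along any shortest path.

Several tools come from earlier work. We use the center hierarchy of Thorup and Zwick [TZ05], its deterministic construction [RTZ05], and the roundtrip metric [CW04]. The search trees of Section 4 follow the fault-tolerant trees of [CCFK17]. Our masks and digit tests are simple deterministic relatives of the coverings of [WY13, KP21]. Moving the source toward a failure goes back to [DTCR08], and is central in [BK09, DG24]. The analysis of regions was suggested by Fineman's notion of betweenness [Fin24].

## 3 Framework for the Distance Sensitivity Oracle

Fix an integer $L\ge1$ and let $B=\lfloor n^{1/L}\rfloor+1$, so that $B^L>n$.

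**Lemma 2 (Decomposition).** In $\tilde O(mnB^{f(f+1)+1})$ time we can compute a family $\mathcal H$ of subgraphs of $G$, and tables of size $\tilde O(n^2B^{f(f+1)})$, with the following properties.

- **A.** Each vertex belongs to $\tilde O(B^{f(f+1)})$ members of $\mathcal H$.
- **B.** Given $F$ with $|F|\le f$, we can list in $\tilde O(1)$ time a subfamily $\mathcal H(F)$ of constant size that contains $G$.
- **C.** Every canonical path of $G-F$ is a concatenation of at most $N_1=N_1(f,L)$ *pieces*. Each piece is a single edge or a canonical path of a member of $\mathcal H(F)$.

When $T_H(x)$ is partitioned into connected *regions*, we write $\mathrm{top}_x(v)$ for the vertex closest to the root in the region of $v$.

**Lemma 3 (Regions).** For a subgraph $H$, we can partition all trees $T_H(x)$ into regions in $\tilde O(Bm|V(H)|)$ total time, so that the following hold.

- **A.** The root is a region by itself, and each path from the root meets $\tilde O(B)$ regions.
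- **B.** Let $x_1,x_1',\dots,x_h,x_h'$ appear in this order on a shortest path of $H$, with repetitions allowed. If some vertex $v$ satisfies $x_i'=\mathrm{top}_{x_i}(v)\ne v$ for all $i$, then $h\le N_2=N_2(L)$.

Let $T$ be a tree in $G$ directed away from its root $x$. The *exit edge* of a walk from $x$ is its first edge outside $T$, if there is one.

**Lemma 4 (Exit edges).** Fix $\delta>0$. Given $T$ and $U\subseteq V(T)$, we can build a structure of size $\tilde O(n^{1+\delta})$ in $\tilde O(m+n^{1+\delta})$ time. Given $t$ and $F$ with $|F|\le f$, it returns in $\tilde O(n^\delta)$ time a list of edges with tails in $U$. If the tree paths to all vertices of $U$ are intact, and $\pi_{G-F}(x,t)$ has an exit edge with tail in $U$, then the list contains that edge.

**Masks.** We now specify the sets $U$ to which Lemma 4 is applied. The *depth* of a region of $T_H(x)$ is the number of regions above it. Its *name* is the binary representation of its top vertex.

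A *mask* is a set of at most $f$ triples (depth, bit position, bit value). A triple *matches* each region of that depth whose name has that value in that position. A vertex is *open* if its tree path meets no matched region. By Lemma 3A, each tree has $\tilde O(B^f)$ masks.

A region is *damaged* if it contains the head of a failed tree edge. A mask *fits* $F$ if it is formed by choosing one matching triple for each damaged region. Only $O(\log^f n)$ masks fit $F$. Under each of them, all open vertices have intact tree paths.

> **Algorithm 1: the $f$-DSO**
>
> **Preprocessing**
>
> 1. Compute $\mathcal H$.
> 2. For each $H\in\mathcal H$ and $x\in V(H)$, store $T_H(x)$ with its distances, preorder intervals and regions.
> 3. For each such tree and each mask, build the structure of Lemma 4, taking $U$ to be the open vertices.
>
> **Query** $d(s,t,F)$
>
> 4. The *moves* from a vertex $x$ are the intact walks of the following kinds, over all $H\in\mathcal H(F)$ that contain $x$:
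>    - (a) the path in $T_H(x)$ to $t$;
>    - (b) the path in $T_H(x)$ to $\mathrm{top}_x(v)$, where $v$ is the head of a failed tree edge;
>    - (c) the path in $T_H(x)$ to the tail of $g$, followed by $g$, where $g$ is returned for $(t,F)$ by the structure of a mask that fits $F$.
> 5. Enumerate all sequences of at most $D=N_1(fN_2+1)$ moves from $s$. Output the least weight of a sequence that ends at $t$, or $\infty$ if there is none.

**Proof of Theorem 1.** *Correctness.* Every sequence of moves is a walk in $G-F$, so the output is at least $d(s,t,F)$. Suppose that $R=\pi_{G-F}(s,t)$ exists, and fix its decomposition from Lemma 2. We show that $R$ is a sequence of at most $D$ moves.

Let $x\ne t$ lie on $R$. The *current piece* is the one containing the edge of $R$ that leaves $x$. Let $H$ be its graph, with $H=G$ if the piece is a single edge. Let $Y$ be the longest prefix of $R[x,t]$ that lies in $T_H(x)$. Unless the current piece is a single edge, $Y$ contains all of its remainder. There are three cases.

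- If $Y$ ends at $t$, it is a move of kind (a).
- Suppose that $Y$ meets a damaged region, containing the head $v$ of a failed tree edge. Then $Y$ passes through $\mathrm{top}_x(v)$. This vertex is not $x$, because the root is a region by itself. It is not $v$, because $Y$ is intact. So there is a nonempty move of kind (b) along $R$.
- Otherwise, $R[x,t]$ has an exit edge $g$, and $Y$ meets no damaged region. At the depth of each damaged region, $Y$ meets at most one region. Choose a bit in which the two names differ, or any bit if $Y$ does not reach that depth. This gives a fitting mask under which the tail of $g$ is open. By Lemma 4, $Y$ followed by $g$ is a move of kind (c).

Call the chosen move *short* if it stops before the end of the current piece. A short move has kind (b), and lies inside a piece that is a shortest path of $H$. By Lemma 3B, each failed edge accounts for at most $N_2$ short moves in a piece. Hence at most $fN_2+1$ moves start in each piece.

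*Cost.* First choose $L=\lceil 2f(f+2)/\varepsilon\rceil$. This fixes $D$, which does not depend on $\delta$. Then choose $\delta=\varepsilon/(3D)$.

Step 3 builds $\tilde O(nB^{f(f+2)})=\tilde O(n^{1+\varepsilon/2})$ structures. Since $n\le2m$, they take $O(mn^{1+\varepsilon})$ time and $O(n^{2+\varepsilon})$ space. Steps 1 and 2 are within these bounds.

There are $\tilde O(n^\delta)$ moves from a vertex, with no factor of $B$. Each is checked for failures by $O(f)$ ancestor tests. A query therefore takes $\tilde O(n^{\delta D})=O(n^\varepsilon)$ time. The best sequence consists of $O(1)$ tree paths and edges, which we list using parent pointers. ∎

## 4 Finding Exit Edges

We prove Lemma 4 with a variant of Dijkstra's algorithm that keeps $\tilde O(1)$ walks at each vertex. The search may discard a prefix of the replacement path. We show that, when it does, that prefix passes through one of a few edges that can be found from $F$. A walk stored at this edge then reveals the exit edge.

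### 4.1 Covering the paths of a growing forest

The next lemma serves as an online substitute for heavy path decomposition [ST83].

**Lemma 5.** Suppose that a rooted forest grows to at most $n^2$ nodes by insertions of roots and leaves. In $\tilde O(1)$ amortized time per insertion, we can maintain a collection of downward paths, called *atoms*, with these properties:

- Atoms are never changed or removed.
- Each node lies in $O(\log^2n)$ atoms.
- The path from the root to any node is a union of $O(\log^2n)$ atoms, which can be listed in $\tilde O(1)$ time.

**Proof.** We maintain downward paths called *chains*, each with a level. The level of a node is the highest level of a chain containing it. We keep three invariants:

1. Chains of the same level are disjoint.
2. Node levels do not increase along a root path.
3. The level-$j$ nodes of a root path meet at most two level-$j$ chains.

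A new node $z$ forms a chain of level 0. Then we consider $j=0,1,\dots$ in turn. If the level-$j$ nodes on the root path of $z$ meet three level-$j$ chains, we make these nodes a new chain of level $j+1$. Otherwise we stop.

The promoted nodes form a suffix of the root path, and had level exactly $j$. So the first two invariants are preserved. If another root path contains a promoted node, all its level-$(j+1)$ nodes lie on the root path of $z$. So the third invariant holds when we stop.

Of the three chains in a promotion, the second and third are entered at their top nodes, by disjointness. These top nodes then leave level $j$ for good. There are therefore at most half as many chains at level $j+1$ as at level $j$, and there are $O(\log n)$ levels.

The atoms are the dyadic intervals of all chains. Each node lies in $O(\log^2 n)$ of them, which also bounds the amortized cost. To cover a root path, take the prefix of the highest chain through its last node, and repeat from the parent of that chain's top. This uses at most two prefixes per level. Each prefix is a union of $O(\log n)$ atoms. ∎

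### 4.2 Proof of Lemma 4

Let $\theta=\lceil n^\delta\rceil$ and $\ell=\lceil2/\delta\rceil$, so that $\theta^\ell>m$.

**The search.** A *start* is an edge outside $T$ whose tail is in $U$. We consider walks that begin with a start. To compare two such walks, we prepend to each the tree path from $x$, and use the order of Section 1.1. Different walks remain different, because the start is the exit edge of the resulting walk.

A priority queue initially holds all starts. We repeatedly extract its least walk and either accept or reject it. An accepted walk is called a *label*, and all its one-edge extensions enter the queue. Since weights are positive, walks are extracted in increasing order.

The labels form a growing forest, to which we apply Lemma 5. We regard an atom as a subset of $E$, consisting of the last edges of its labels. An atom $A$ is *dense* in $S\subseteq E$ if
$$|A\cap S|>|S|/\theta.$$

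**The acceptance rule.** Each vertex $v$ has a search tree. A node of this tree holds a tuple $(S_1,\dots,S_f)$ of nonempty edge sets, representing the guess that the $i$-th failure lies in $S_i$. A node is either vacant or filled by a label. Initially there is one vacant node, $(E,\dots,E)$.

Suppose that we extract a walk $Pg$ ending at $v$, where $g$ is its last edge and $P$ is a label or is empty. Use Lemma 5 to write $P$ as a union of a set $\mathcal A$ of atoms. The walk is *compatible* with $(S_1,\dots,S_f)$ if, for every $i$, no atom of $\mathcal A$ is dense in $S_i$, and $S_i\ne\{g\}$.

If the walk is compatible with no vacant node at $v$, we reject it. Otherwise we accept it and let it fill one such node. That node receives the following vacant children:

- for each $i$ and each $A\in\mathcal A$ that meets $S_i$, the tuple with $S_i$ replaced by $S_i\cap A$;
- for each $i$ with $g\in S_i$, the tuple with $S_i$ replaced by $\{g\}$.

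A replacement of the first kind shrinks a set by a factor of at least $\theta$. By compatibility, a singleton is never replaced. Thus every set is a singleton or an intersection of fewer than $\ell$ atoms, where the empty intersection is $E$. It follows that the search tree has depth at most $f\ell$.

While there are at most $n^2$ labels, each node has $O(\log^2n)$ children, so each vertex has $\tilde O(1)$ labels. Hence the number of labels never reaches $n^2$. The search creates $\tilde O(n)$ labels and extracts $\tilde O(m)$ walks. Each edge is the last edge of $\tilde O(1)$ labels, so it lies in at most $K=\tilde O(1)$ atoms.

**Implementation.** We keep a balanced search tree indexed by the collections of at most $\ell$ atoms that have a common edge. Each entry stores the size of the intersection and one *representative* edge in it.

When an atom is created, we scan its edges. For each edge, we update all collections that consist of the new atom and older atoms containing that edge. This takes $\tilde O(1)$ time per edge. The dictionary has $\tilde O(n)$ entries.

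We also keep the list of atoms containing each edge, which handles singletons. Every compatibility test now takes $\tilde O(1)$ time, and the search takes $\tilde O(m)$ time.

**The lists.** After the search, consider each nonempty intersection $S$ of fewer than $\ell$ atoms, including $S=E$. Since $\sum_A|A\cap S|\le K|S|$, at most $K\theta$ atoms are dense in $S$.

For each dense atom $A$, take the representative of $S\cap A$. Add to a list $\Lambda(S)$ the starts of all labels whose last edge is this representative. Each list has $\tilde O(\theta)$ entries. One scan of the dictionary builds all lists in $\tilde O(n\theta)$ time and space.

A query $(t,F)$ returns the starts of the labels ending at $t$, the list $\Lambda(E)$, and the lists $\Lambda(S)$ of all such intersections $S$ that contain a failed edge. There are $\tilde O(1)$ such intersections, so this takes $\tilde O(\theta)$ time.

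**Correctness.** Assume the hypotheses of the lemma, and let $F=\{e_1,\dots,e_h\}$. Let $R$ be the part of $\pi_{G-F}(x,t)$ that begins with its exit edge. If every nonempty prefix of $R$ is accepted, then $R$ is a label at $t$, and its start is returned.

Otherwise let $Pg$ be the first rejected prefix, and let $v$ be its last vertex. Consider the search tree of $v$ at the time of the rejection. We descend from its root, maintaining $e_i\in S_i$ for $i\le h$, and $S_i=E$ for $i>h$.

Suppose that the current node is filled. Its label, with the tree path prepended, precedes $\pi_{G-F}(x,v)$ in our order. So this walk is not intact. Its tree path is intact by assumption, so the label contains some $e_i$. This edge is the last edge of the label, or belongs to one of the atoms used to create the children. In either case some child preserves the invariant.

We end at a vacant node, with which $Pg$ is incompatible. No $S_i$ equals $\{g\}$, since $g$ is not failed. So some atom $A\subseteq P$ is dense in some $S_i$. This set is not the singleton $\{e_i\}$, because $P$ is intact. Hence the query returns $\Lambda(S_i)$.

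The representative of $S_i\cap A$ lies on $P$. The prefix of $P$ that ends with this edge is a label, so the start of $R$ belongs to $\Lambda(S_i)$. ∎

## 5 Regions and Decompositions

In this section $d$ denotes distance in a subgraph $H$. The *roundtrip distance* is $\rho(p,q)=d(p,q)+d(q,p)$.

For $p,q$ reachable from $x$, the *reduced distance* is
$$d_x(p,q)=d(x,p)+d(p,q)-d(x,q).$$
It is the distance under the non-negative edge weights $w(u,v)+d(x,u)-d(x,v)$, which vanish on $T_H(x)$. Also, $d_x(p,q)+d_x(q,p)=\rho(p,q)$.

We set $d_x(p,q)=\infty$ if $x$ does not reach $p$. The distance from a set is the minimum over its elements, and is $\infty$ for the empty set.

### 5.1 Centers

**Lemma 6.** In $\tilde O(Bm|V(H)|)$ time we can find sets $V(H)=A_0\supseteq A_1\supseteq\dots\supseteq A_L=\emptyset$ with the following property. For all $j<L$, all $x$, and all $v$ reachable from $x$, the sets
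$$\{p\in A_j:\rho(p,v)<\rho(A_{j+1},v)\}\quad\text{and}\quad\{p\in A_j:d_x(p,v)<d_x(A_{j+1},v)\}$$
have size $O(B\log n)$. These sets, and all distances appearing in them, are computed as well.

**Proof.** Compute all distances in $H$, and let $b=\lceil B(\ln(2n^2)+1)\rceil$.

Given $A_j$, list for each $v$ its $b$ nearest vertices of $A_j$ under $\rho$. For each $x$ and $v$, do the same under $d_x(\cdot,v)$. Vertices at infinite distance are omitted. For fixed $x$, the latter lists take $\tilde O(bm)$ time: run Dijkstra's algorithm from $A_j$, letting each vertex accept $b$ distinct sources.

Let $A_{j+1}$ be a greedy hitting set for the lists that have exactly $b$ elements. There are at most $2n^2$ lists, so $|A_{j+1}|\le|A_j|/B$. Hence $A_L=\emptyset$. Each set in the statement is contained in its list. ∎

### 5.2 Regions

**Proof of Lemma 3.** Define the *scale* of a positive integer $z$ to be $\lceil\log_2z\rceil$. The scale of $0$ is $-1$, and the scale of $\infty$ is $\infty$. If two numbers have the same scale, each is at most twice the other.

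Write $\lambda_j(x,v)=d_x(A_j,v)$. For a source $x$, say that $v$ *tracks* $p\in A_j$ at level $j$ if $d_x(p,v)$ has a smaller scale than $\lambda_{j+1}(x,v)$. This holds whenever $\lambda_{j+1}(x,v)>2d_x(p,v)$. By Lemma 6, $v$ tracks $O(B\log n)$ vertices.

The *signature* of $v$ consists of:

- the scales of all $\lambda_j(x,v)$;
- the vertices tracked at each level;
- the scales of $d_x(p,v)$ and $d_x(v,p)$, for each tracked $p$.

The root is one region. The other regions are the maximal connected sets of non-root vertices with equal signatures. Lemma 6 gives the running time.

*Part A.* As $v$ moves down the tree, $d_x(p,v)$ and $\lambda_j(x,v)$ do not increase, and $d_x(v,p)$ does not decrease. There are $O(\log n)$ scales, because the weights are polynomially bounded integers.

So the scales of the $\lambda_j$ change $O(\log n)$ times. Between two such changes the tracked sets only grow, and each tracked vertex causes $O(\log n)$ further changes. A root path therefore meets $O(B\log^3n)$ regions.

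*Part B.* First consider one step $x'=\mathrm{top}_x(v)$. Since $x'$ lies on a shortest path from $x$ to $v$, every $p$ reachable from $x$ satisfies
$$d_{x'}(p,v)=d_x(x',p)+d_x(p,v).\tag{1}$$

If $v$ tracks $p$, the equality of signatures gives $d_x(x',p)\ge d_x(v,p)/2$ and $d_x(p,x')\le2d_x(p,v)$. Therefore
$$d_{x'}(p,v)\ge\rho(p,v)/2,\tag{2}$$
$$\rho(x',v)=d_x(v,x')\le d_x(v,p)+d_x(p,x')\le2\rho(p,v).\tag{3}$$

Let $r_j=\rho(A_j,v)$, so that $0=r_0\le\dots\le r_L=\infty$. If $p\in A_j$ is not tracked at level $j$, then (1) gives $d_{x'}(p,v)\ge d_x(p,v)\ge\lambda_{j+1}(x,v)/2$. Together with (2), this shows
$$\lambda_j(x',v)\ge\tfrac12\min\{r_j,\ \lambda_{j+1}(x,v)\}.\tag{4}$$

Now let $P$ be the shortest path in the statement, restricted to run from $x_1$ to $x_h'$. For $z$ on $P$, put
$$\alpha(z)=w(P[x_1,z])+d(z,v).$$
This function is finite and non-decreasing along $P$. It has the same value $\alpha_i$ at $x_i$ and $x_i'$.

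For every $p$, the quantity
$$\alpha(z)+d_z(p,v)=w(P[x_1,z])+d(z,p)+d(p,v)$$
is also non-decreasing along $P$. So (4) implies
$$\lambda_j(x_{i+1},v)\ge\tfrac12\min\{r_j,\ \lambda_{j+1}(x_i,v)\}-(\alpha_{i+1}-\alpha_i).$$
We have $\lambda_L=\infty$. By induction on $a=0,\dots,L$, for all $i>a$,
$$\lambda_{L-a}(x_i,v)\ge2^{-a}r_{L-a}-(\alpha_i-\alpha_{i-a}).$$
For $i>L$, write $\Delta_i=\alpha_i-\alpha_{i-L}$. Then, for all $j$,
$$\lambda_j(x_i,v)\ge2^{-L}r_j-\Delta_i.\tag{5}$$

Let $M=2^{L+2}$ and $C=(2M)^L$. Assign to each $i>L$ the least $j$ with $r_{j+1}>M(r_j+\Delta_i)$. Such a $j$ exists because $r_L=\infty$. By its minimality, $r_j\le C\Delta_i$.

Let $p\in A_j$ attain $r_j$. By (5),
$$\lambda_{j+1}(x_i,v)>2r_j\ge2d_{x_i}(p,v),$$
so $v$ tracks $p$. Now (3) gives $\rho(x_i',v)\le2r_j$. Since $x_i'\ne v$, we have $r_j>0$.

As $P$ is a shortest path, $d(x_1,v)+d(v,x_i')\ge w(P[x_1,x_i'])$. Adding $d(x_i',v)$ to both sides gives $\rho(x_i',v)\ge\alpha_i-\alpha_1$.

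Thus the interval $[\alpha_{i-L},\alpha_i]$ has length at least $r_j/C$, and lies inside $[\alpha_1,\alpha_1+2r_j]$. For indices $i$ in one residue class modulo $L$, these intervals have disjoint interiors. So at most $2C$ indices of a residue class are assigned the same $j$. Hence $h\le L+2CL^2$. ∎

### 5.3 Decomposition of replacement paths

We define the *children* of a subgraph $H$. For $c\in A_j$, let
$$C_j(c)=\{z:\rho(c,z)<\rho(A_{j+1},z)\}.$$
Let $T$ be the tree of canonical paths of $H$ into $c$, or the tree of those out of $c$. The *size* of a tree edge is the number of vertices that it separates from $c$ in $T$. We write sizes with $L$ digits in base $B$.

Choose an integer $\kappa$ with $0\le\kappa\le\log_2n$, and prescribe the values of at most $f$ digits. Let $S$ be the set of tree edges whose size is at least $2^\kappa$ and has the prescribed digits. Every graph $H[C_j(c)]-S$ obtained in this way is a child of $H$, provided it has a vertex. We also count $H$ as its own child. By Lemma 6, each vertex lies in $\tilde O(B^{f+1})$ children.

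For each $u$ and $j$, fix a vertex $c_j(u)\in A_j$ nearest to $u$ under $\rho$. A child is *relevant* to $F$ if it is $H$ itself, or if both of the following hold:

- $c=c_j(u)$ for the tail $u$ of a failed edge;
- for the size $\sigma$ of some failed tree edge, $\kappa=\lfloor\log_2\sigma\rfloor$ and the prescribed digits agree with $\sigma$.

Only $O(1)$ children are relevant to $F$.

**Lemma 7.** Let $F\subseteq E(H)$ with $1\le|F|\le f$. Every canonical path $R$ of $H-F$ is a concatenation of $O(1)$ edges and subpaths. Each of these subpaths is canonical in $H'-F'$, for some relevant child $H'$ and some $F'\subsetneq F$.

**Proof.** Fix $e\in F$, with tail $u$. We distinguish two kinds of subpath.

A subpath $R[p,q]$ is *free* if $p=q$ or $d(p,u)+d(u,q)>w(R[p,q])$. A free subpath is canonical in $H-(F\setminus\{e\})$, since every competing walk through $e$ is heavier.

A subpath is *cut off* if it lies in $C_j(c)$ for some $c=c_j(u)$, and, in one of the two trees of $c$, none of its vertices has an intact tree path.

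*Step 1: $R$ splits into $O(1)$ edges, free subpaths and cut-off subpaths.*

The vertices of $R$ that $u$ does not reach form a prefix, and those that do not reach $u$ form a suffix. All subpaths of this prefix and suffix are free. So we may assume that $\rho(z,u)$ is finite on $R$.

Let $\mathrm{pos}(z)$ be the weight of $R$ up to $z$, and put
$$\alpha(z)=\mathrm{pos}(z)+d(z,u),\qquad\beta(z)=\mathrm{pos}(z)-d(u,z).$$
Both functions are non-decreasing along $R$, and $\alpha(z)-\beta(z)=\rho(z,u)$. A nonempty subpath $R[p,q]$ is free exactly when $\alpha(p)>\beta(q)$.

Let $r_j=\rho(A_j,u)$. The *type* of $z$ is the least $j$ with $2\rho(z,u)<r_{j+1}-r_j$. It exists because $r_L=\infty$. We prove the claim for subpaths of $R$ by induction on the largest type $j$ that occurs.

A vertex of smaller type is closer to $u$ under $\rho$ than any vertex of type $j$. So every vertex $z$ of the subpath satisfies $2\rho(z,u)<r_{j+1}-r_j$. With $c=c_j(u)$, we get
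$$\rho(c,z)\le r_j+\rho(z,u)<r_{j+1}-\rho(z,u)\le\rho(A_{j+1},z).$$
Thus the subpath lies in $C_j(c)$.

Let $p$ be its first vertex with an intact tree path to $c$. Let $q$ be its last vertex with an intact tree path from $c$. The part strictly before $p$ and the part strictly after $q$ are cut off. If $p$ or $q$ does not exist, or if $q$ precedes $p$, we are done.

Otherwise there is an intact walk from $p$ to $q$ through $c$, so
$$w(R[p,q])\le d(p,c)+d(c,q)\le d(p,u)+r_j+d(u,q).$$
Equivalently, $\beta(q)-\alpha(p)\le r_j$.

Scan $R[p,q]$. At its first vertex $z_1$ of type $j$, take the longest free subpath starting there. At the first vertex $z_2$ of type $j$ after that subpath, do the same, and continue to obtain $z_1,\dots,z_h$. By maximality, $\alpha(z_i)\le\beta(z_{i+1})$. So, if $h\ge2$,
$$r_j\ge\beta(z_h)-\alpha(z_1)\ge\sum_{i=2}^{h-1}\rho(z_i,u).$$

A vertex $z$ of type $j$ satisfies $2\rho(z,u)\ge r_{i+1}-r_i$ for all $i<j$. Summing gives $r_j\le2L\rho(z,u)$. If $r_j>0$, it follows that $h\le2L+2$. If $r_j=0$, every vertex in the sum equals $u$, so $h\le3$.

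What remains of $R[p,q]$ consists of $O(L)$ edges and $O(L)$ subpaths whose types are all smaller than $j$. There are at most $L$ types, so the induction produces $O(1)$ parts.

*Step 2: each cut-off subpath $R'$ splits into $O(1)$ subpaths of the required form.*

Let $T$ be the tree that witnesses that $R'$ is cut off. Let $e^*$ be a failed edge of $T$ of maximum size $\sigma$, and let $\kappa=\lfloor\log_2\sigma\rfloor$. Call a tree edge *large* if its size is at least $2^\kappa$. Every tree edge on $R'$ lies strictly below a failed edge, so its size is less than $\sigma$.

For a failed tree edge $e'$, consider the large non-failed edges whose nearest failed edge in the direction of $c$ is $e'$. Each has more than half the size of $e'$. They therefore form a single intact tree path $Q$, possibly empty. Every large edge of $R'$ lies on one of these at most $f$ paths.

For an edge of $Q$, consider the most significant digit position in which its size differs from $\sigma$. Sizes are monotone along $Q$ and smaller than $\sigma$, so this position is monotone as well. It divides $Q$ into at most $L$ intervals.

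Write $Q=Q_1Q_2$ at a boundary between two intervals. Suppose that $R'$ uses an edge of $Q_1$ and later an edge of $Q_2$. Both $R'$ and $Q$ are canonical in $H-F$, so they coincide from the first of these edges to the second. In particular, this part of $R'$ contains the last edge of $Q_1$.

As $R'$ is simple, it cannot visit $Q_1,Q_2,Q_1,Q_2$ in this order. So three cuts split $R'$ into parts that each avoid the edges of $Q_1$ or those of $Q_2$.

Make these cuts for every boundary on every $Q$. After at most $3fL$ cuts, each part uses edges from at most one interval of each $Q$. For a given part, take the at most $f$ digit positions of these intervals. Let $S$ be the set of large edges whose sizes agree with $\sigma$ in these positions.

The part avoids $S$, while $e^*\in S$. Hence it is canonical in $H'-(F\setminus\{e^*\})$, where $H'=H[C_j(c)]-S$ is a relevant child. ∎

**Proof of Lemma 2.** Let $\mathcal H$ consist of $G$ and its descendants for $f$ generations. Each generation multiplies the number of graphs containing a vertex by $\tilde O(B^{f+1})$, which proves A.

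For each member $H$, we store the vertices $c_j(u)$, the trees of its centers with their edge sizes, and pointers to its children. The trees take $O(|V(H)|^2)$ space. Applying Lemma 6 takes $\tilde O(Bm|V(H)|)$ time, and forming a child takes $O(m)$ time. Summing with A gives the stated bounds.

Let $\mathcal H(F)$ consist of the graphs reached from $G$ through relevant children. The tables list them in $\tilde O(1)$ time, which proves B.

For C, apply Lemma 7 recursively, ignoring failed edges that are absent from the current graph. A child relevant to a subset of $F$ is relevant to $F$. Each round removes a failure, so after at most $f$ rounds we have $O(1)$ pieces of the required form. ∎

## 6 Algorithms for Other Graph Problems

Throughout this section, graphs are directed and have polynomially bounded non-negative integer weights.

**Definition 2 ($k$-SiSP).** Given $s\ne t$, find $k$ lightest distinct simple paths from $s$ to $t$, or all of them if there are fewer. We denote the $i$-th weight by $d_i(s,t)$, which is $\infty$ if there is no $i$-th path. In $k$-APSiSP, we compute $d_1(s,t),\dots,d_k(s,t)$ for all pairs.

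### 6.1 $k$-SiSP for many pairs

Running Yen's algorithm for every target solves the single-source problem in $\tilde O(mn^2)$ time. The oracle saves almost a factor of $n$.

**Theorem 8.** Fix $k$ and $\varepsilon>0$. We can solve $k$-SiSP for any $q$ pairs in $O(mn^{1+\varepsilon}+qn^{1+\varepsilon})$ total time. In particular, one source and all targets take $O(mn^{1+\varepsilon})$ time.

**Proof.** Build a $k$-DSO. Suppose that paths $P_1,\dots,P_j$ from $s$ to $t$ have been found. For each proper prefix $Y$ of one of them, including the empty prefix, let $F_Y$ contain the first edge outside $Y$ of each $P_i$. Every path from $s$ to $t$ in $G-F_Y$ is new.

Conversely, let $P$ be a new simple path, and let $Y$ be the longest prefix that it shares with some $P_i$. Each edge of $F_Y$ leaves a vertex of $Y$, and $P$ leaves that vertex by a different edge. So $P$ avoids $F_Y$.

The next path is therefore found by minimizing $d(s,t,F_Y)$ over at most $jn$ prefixes. Each pair needs $O(n)$ queries in total. ∎

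### 6.2 3-APSiSP

Here we need only $O(1)$ queries per pair. We combine them with the path extension idea of [AR16].

**Theorem 9.** For every fixed $\varepsilon>0$, 3-APSiSP can be solved in $O(mn^{1+\varepsilon})$ time.

**Proof.** Build a 3-DSO, and fix a source $s$. For an edge $g$ leaving $s$, let $P_g(t)$ be the least simple path to $t$ that begins with $g$. Let $X(t)$ consist of the three edges $g$ with the least such paths, or of all of them if there are fewer.

If $g\in X(t)$ and $v\ne s$ lies on $P_g(t)$, then $g\in X(v)$. Indeed, any first edge that is better for $v$ is also better for $t$. So Dijkstra's algorithm with three labels per vertex finds all these paths in $\tilde O(m)$ time.

For $g\in X(v)$, let $F_{g,v}$ consist of $X(v)\setminus\{g\}$ and the last edge of $P_g(v)$. For $g\in X(t)$, define
$$\mu(g,t)=\min_{v\in P_g(t),\ v\ne s}\big(d(s,v,F_{g,v})+w(P_g(t)[v,t])\big).$$
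Each value follows from the value at the predecessor of $t$ on $P_g(t)$ and one query. So all sources together need $O(n^2)$ queries.

Now fix $t$, and process the sources in order of increasing distance to $t$, with $d_2(t,t)=d_3(t,t)=\infty$. For a source $s$ that reaches $t$, let $g_1=(s,a),g_2,g_3$ be the edges of $X(t)$ in order. Let $w_i=w(P_{g_i}(t))$, with $w_i=\infty$ if $g_i$ is missing.

A simple path from $a$ to $t$ through $s$ must leave $s$ by an edge other than $g_1$, so its weight exceeds $w_2$. Hence, up to total weight $w_2$, the simple paths that begin with $g_1$ are exactly the extensions of simple paths from $a$. If $w(g_1)+d_2(a,t)\le w_2$, it follows that
$$d_2(s,t)=w(g_1)+d_2(a,t),\qquad d_3(s,t)=\min\{w_2,\ w(g_1)+d_3(a,t)\}.$$

Otherwise $P_{g_1}(t)$ and $P_{g_2}(t)$ are two lightest paths, so $d_2(s,t)=w_2$. We claim that
$$d_3(s,t)=\min\{w_3,\ \mu(g_1,t),\ \mu(g_2,t)\}.$$

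Consider any third simple path. If it begins with neither $g_1$ nor $g_2$, it weighs at least $w_3$. If it begins with $g\in\{g_1,g_2\}$, let $v$ be the first vertex of its longest common suffix with $P_g(t)$. Its prefix to $v$ avoids $F_{g,v}$, so it weighs at least $\mu(g,t)$.

Conversely, $w_3\ge d_3(s,t)$. Consider a finite term of $\mu(g,t)$ for $g\in\{g_1,g_2\}$, and let $Q$ attain $d(s,v,F_{g,v})$.

- If $Q$ begins with $g$, follow it until it first meets $P_g(t)[v,t]$, and continue along that subpath. The resulting simple path begins with $g$ and avoids the edge of $P_g(t)$ into $v$. It is a third path, of weight at most the term.
- Otherwise $Q$ begins with an edge outside $X(v)$. Then $|X(v)|=3$, and some $g'\in X(v)\setminus\{g_1,g_2\}$ has $w(P_{g'}(v))\le w(Q)$. So $P_{g'}(t)$ is a third path, of weight at most the term.

This proves the claim. ∎

## 7 Conclusion and Open Problems

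For directed graphs with polynomially bounded integer weights, the preprocessing time, size and query time of the Bernstein–Karger oracle extend to any fixed number of failures, each with a loss of $n^\varepsilon$. The hidden constants grow very quickly with $f$ and $1/\varepsilon$. We leave the following questions open.

- Can the query time be made polylogarithmic while keeping $O(mn^{1+\varepsilon})$ preprocessing?
- Can the construction be carried out on the PRAM with the same work and sublinear parallel time, as [MR25] do for one failure? The searches in Step 3 of Algorithm 1 are independent, but each one is sequential.
- Does Theorem 1 hold for real weights? We rely on bounded integer weights to count the regions in Lemma 3A.
- Can $k$-APSiSP be solved in $O(mn^{1+\varepsilon})$ time for $k\ge4$?
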